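# Blind Transform Coding Against the Best Basis in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

A blind transform coder sends leading coefficients of each $N$-dimensional frame, enough to bring the normalized squared error down to $\delta$, and adapts its basis from those coefficients alone. We count unquantized coefficients on arbitrary signals and compare with a hindsight coder whose threshold is $\mu\delta$, for any fixed $0<\mu<1$. A randomized blind algorithm is given whose expected count is, apart from a start-up term, within a factor depending only on $\mu$ of the best fixed basis. When the hindsight coder may also buy rotations of adjacent basis vectors at one coefficient each, the best possible factor for small $\delta$ is shown to be of order $\min\{N,\ \log(1/\delta)+\log\log N\}$. The term $\log\log N$ disappears if the receiver is shown the past frames.

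## 1 Introduction

The Karhunen-Loeve Transform (KLT) depends on the signal, so a receiver must either be sent the basis or infer it. Davila [1] proposed "blind" algorithms which infer it from the transmitted coefficients. The last of these, AKLT3, sends only as many leading coefficients as an error threshold requires. Such a receiver never sees the part of the frame that its basis failed to capture. We ask how many extra coefficients this can cost when nothing is assumed about the signal.

Let $x_1,x_2,\ldots\in\mathbb R^N$, $N\ge3$, be a finite sequence of nonzero frames. For an orthogonal matrix $Q$ with first $k$ columns $Q^{(k)}$, and $0<\delta<1$, let

$$r(Q,x;\delta)=\min\{k:\ \|x-Q^{(k)}Q^{(k)T}x\|^2\le\delta\|x\|^2\}.\tag{1}$$

This is the quantity $r_{opt}$ of [1]. In a *blind coder*, the basis $Q_n$ is a measurable function of the earlier messages. The sender, knowing $x_1,\ldots,x_n$, chooses $k_n\ge r(Q_n,x_n;\delta)$ and transmits the first $k_n$ entries of $Q_n^Tx_n$. Private and shared random numbers are allowed.

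The reference coder knows the whole signal and chooses bases $U_1,U_2,\ldots$. The first is free. The others are reached by *adjacent rotations*, which are orthogonal transformations of two neighboring columns. Each costs one number, its angle. By Givens elimination, $kd$ such rotations bring any $k$ orthonormal vectors in the span of the first $d$ columns to the front. Retransmitting $k$ eigenvectors therefore costs at most $kN$.

Fix $0<\mu<1$. With $G$ the total number of rotations, put

$$\mathrm{OPT}=\min\Big[\sum_n r(U_n,x_n;\mu\delta)+G\Big].\tag{2}$$

A coder has *competitive ratio* $c$ if $E\sum_nk_n\le c\,\mathrm{OPT}+c_0$ for every fixed signal, with $c_0$ independent of the signal. Implied constants below depend only on $\mu$. We prove that, for $\delta\le\delta_0(\mu)$, the best ratio of a blind coder is

$$\Theta\big(\min\{N,\ \log(1/\delta)+\log\log N\}\big).\tag{3}$$

In the upper bound the logarithms multiply only $G$ and a start-up term. Against a fixed basis, such as the KLT of the whole record, the factor is independent of $N$ and $\delta$.

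The analyses of backward adaptive transform coding in [2, 3], and of eigenvector estimation from adaptive measurements in [4], assume a Gaussian source. Online principal component analysis [5, 6] and consistent low-rank approximation [7] allow arbitrary data, but they see whole vectors and bound an aggregate error. When the frames and bases consist of coordinate vectors, (1) is the position of an item in a list. Our model thus extends the list update problem of Sleator and Tarjan [8], whose move-to-front rule underlies the adaptive code of [9]. We know of no earlier competitive bound for blind transform coding.

## 2 Updating the Basis from the Coefficients

Set

$$\theta=\frac{1-\mu}{16},\qquad\beta=1+\lceil\theta^{-2}\rceil,\qquad K_j=\beta^{j+1}.$$

Let $t\ge0$ be least with $K_t\ge N$, and let $\tau=\theta\delta/(t+1)$. Sender and receiver store positive semidefinite matrices $\Pi_0,\ldots,\Pi_t$, whose partial sums $T_j=\Pi_0+\cdots+\Pi_j$ satisfy

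$$T_t=I,\qquad\operatorname{rank}T_j\le K_j.\tag{4}$$

We put $T_{-1}=0$. The basis $Q$ is obtained, by a fixed rule, by taking an orthonormal basis of the range of $T_0$, extending it to the range of $T_1$, and so on. Define also

$$D_j=\tau I+\sum_{i\ge j}\theta^{i-j}\Pi_i.\tag{5}$$

Then $\tau I\preceq D_j\preceq(1+\tau)I$, and $D_i\succeq\theta^{j-i}D_j$ for $i<j$.

An *update at level $j\ge1$* with a frame $x$ has two steps.

1. **Promotion.** Let $g=\Pi_jx/\sqrt{x^T\Pi_jx}$. Subtract $\frac12gg^T$ from $\Pi_j$ and add it to $\Pi_{j-1}$.

2. **Eviction.** This is done only if now $\operatorname{rank}T_{j-1}>K_{j-1}$, and it uses the current matrices. Let $\Pi^\sharp=\Pi_{j-1}^{1/2}P\,\Pi_{j-1}^{1/2}$, where $P$ projects onto $\Pi_{j-1}^{1/2}\ker T_{j-2}$. Let $\alpha$ be the least positive eigenvalue of $D_j^{-1/2}\Pi^\sharp D_j^{-1/2}$, and let $P'$ project onto the range of that matrix. Subtract $X=\alpha D_j^{1/2}P'D_j^{1/2}$ from $\Pi_{j-1}$ and add it to $\Pi_j$.

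Lowering a rank by subtracting the least eigenvalue is the device of Frequent Directions [10], used here in the metric $D_j$.

Table 1 gives the coder. It occasionally sends more coefficients than necessary. As in online facility location [11], an expensive action is taken with probability inversely proportional to its price.

> Start with $\Pi_t=I$ and all other $\Pi_j=0$. For each frame $x$:
>
> - The sender computes $a_i=x^T\Pi_ix/\|x\|^2$ and the least $J\ge0$ with $\sum_{i>J}a_i\le\delta$.
> - It picks each level $j>J$ with probability $(a_j/\delta)(K_J/K_j)$, and otherwise picks $j=J$.
> - It transmits the first $\min(K_j,N)$ entries of $Q^Tx$, from which both sides form the projection $\hat x$.
> - If $j\ge1$, both sides update at level $j$ with $\hat x$ and recompute $Q$.

Table 1: The blind coder. The receiver reads $j$ from the message length.

**Theorem 1:** The algorithm preserves (4) and meets the threshold $\delta$ on every frame. Its update with $\hat x$ is the same as the update with $x$.

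**Proof:** The range of $\Pi_j$ lies in that of $T_j$, and hence in the span of the transmitted basis vectors. So $\Pi_j\hat x=\Pi_jx$, and the two updates agree. A selected level $j\ge1$ has $a_j>0$, so $g$ is defined. Since $T_J$ is at most the projection onto its range,

$$\|x-\hat x\|^2\le x^T(I-T_J)x\le\delta\|x\|^2.$$

An update changes only the partial sum $T_{j-1}$. Promotion preserves positivity because $gg^T\preceq\Pi_j$, and it raises the rank of $T_{j-1}$ by at most one. In an eviction,

$$p:=\operatorname{rank}\Pi^\sharp=\dim\ker T_{j-2}-\dim\ker T_{j-1}=\operatorname{rank}T_{j-1}-\operatorname{rank}T_{j-2}.\tag{6}$$

The matrix $\Pi_{j-1}-\Pi^\sharp\succeq0$ annihilates $\ker T_{j-2}$, and $\Pi^\sharp-X\succeq0$ has rank at most $p-1$. Hence $\Pi_{j-1}-X\succeq0$, and

$$T_{j-1}-X=(T_{j-2}+\Pi_{j-1}-\Pi^\sharp)+(\Pi^\sharp-X)$$

has rank at most $\operatorname{rank}T_{j-2}+p-1=K_{j-1}$. Q.E.D.

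## 3 Algorithm Performance

Let $U$ be the current reference basis and $m_j=K_j/\beta^2$. We use the potential

$$\Phi=\sum_{j=1}^tK_j\phi_j,\qquad\phi_j=\frac1{m_j}\sum_{k=m_j}^{2m_j-1}\log\det\big(U^{(k)T}D_jU^{(k)}\big)-\theta\log\det D_j.\tag{7}$$

The amortized argument follows the pattern of [8], and log-determinant potentials are familiar from online matrix approximation [12]. We repeatedly use the following fact. If $A\succ0$, $0\preceq Y\preceq\alpha A$ and $\operatorname{rank}Y\le p$, then

$$0\le\log\det(A+Y)-\log\det A\le p\log(1+\alpha).\tag{8}$$

Note also that $\sum_{i<j}K_i\le K_j/(\beta-1)\le\theta^2K_j$.

**Theorem 2:** Let $\|x\|=1$, let $u$ lie in the range of $U^{(m_j)}$, and put

$$\eta_j=(x-u)^T\Pi_j(x-u)+u^T(D_j-\Pi_j)u.$$

An update at level $j$ satisfies

$$\Delta\Phi\le2\theta K_j-\tfrac12K_j\max(0,\,1-\eta_j/a_j).\tag{9}$$

**Proof:** Neither step changes $D_i$ for $i>j$.

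*Promotion.* Here $D_j$ loses $\frac12gg^T$. For $k\ge m_j$ this multiplies $\det(U^{(k)T}D_jU^{(k)})$ by $1-\zeta/2$, where

$$\zeta=\max_{v\in\operatorname{range}U^{(k)}}\big(2g^Tv-v^TD_jv\big).$$

The choices $v=0$ and $v=u/\sqrt{a_j}$ give $\zeta\ge\max(0,1-\eta_j/a_j)$. Since $gg^T\preceq D_j$, the term $\log\det D_j$ falls by at most $\log2$. Thus

$$\Delta\phi_j\le\theta-\tfrac12\max(0,1-\eta_j/a_j).$$

For $i<j$, the matrix $D_i$ gains $\frac12\theta^{j-1-i}(1-\theta)gg^T\preceq(\theta^{-1}-1)D_i$. By (8), $\Delta\phi_i\le\log(1/\theta)$. These levels contribute at most $\theta^2K_j\log(1/\theta)\le\theta K_j$. So promotion satisfies (9).

*Eviction.* It remains to show that this step does not increase $\Phi$. The matrix $D_j$ gains $X\preceq\alpha D_j$, and its log-determinant rises by exactly $p\log(1+\alpha)$. Hence

$$\Delta\phi_j\le(2m_j-\theta p)\log(1+\alpha).$$

For $i<j$, the matrix $D_i$ loses $\theta^{j-1-i}(1-\theta)X$, so the first part of $\phi_i$ does not increase. With primes for the new matrices, the loss is at most $\alpha\theta^{j-1-i}D_j'\preceq(\alpha/\theta)D_i'$. By (8) and Bernoulli's inequality,

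$$\Delta\phi_i\le\theta p\log(1+\alpha/\theta)\le p\log(1+\alpha).$$

Altogether $\Delta\Phi\le K_j(2m_j-\theta p+\theta^2p)\log(1+\alpha)$. By (4) and (6), $p\ge(\beta-1)m_j\ge m_j/\theta^2$, so this is negative. Q.E.D.

The sender cannot tell at which levels $a_j$ reflects a defect of the basis and at which it reflects the residual $x-u$. However, the $\Pi_j$ sum to the identity, so the residual cannot account for all levels at once. This is why the random choice makes progress.

**Theorem 3:** Let $0<\delta<1$ and $\Lambda=\log(1+1/\tau)$. For every signal, and every sequence of reference bases using $G$ adjacent rotations, the coder of Table 1 satisfies

$$E\sum_nk_n\le10\beta^2\sum_nr(U_n,x_n;\mu\delta)+\frac{2\beta^2}{\theta}\Lambda\,(G+N^2).\tag{10}$$

**Proof:** Condition on the past, normalize $\|x\|=1$, and write $r=r(U,x;\mu\delta)$. The sampling rule gives $Ek_n\le EK_j\le2K_J$. We claim that

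$$Ek_n+\frac2\theta E\Delta\Phi\le10\beta^2r.\tag{11}$$

If $J=0$ or $r>m_J$, then $K_J\le\beta^2r$. By (9), $E\Delta\Phi\le4\theta K_J$, and (11) follows.

Otherwise let $u$ be the projection of $x$ onto the range of $U^{(m_J)}$, so that $\|x-u\|^2\le\mu\delta$. Then $\sum_{i>J}u^T\Pi_iu\le2\delta+2\mu\delta\le4\delta$. By (4) and (5),

$$\sum_{j\ge J}\eta_j\le\mu\delta+t\tau+\frac{4\theta\delta}{1-\theta}\le(1-10\theta)\delta.$$

Put $\bar a_j=a_j$ for $j>J$ and $\bar a_J=\delta-\sum_{i>J}a_i$. These numbers sum to $\delta$, and $0\le\bar a_j\le a_j$ by the choice of $J$. Level $j$ is selected with probability at least $(\bar a_j/\delta)(K_J/K_j)$. Therefore (9) gives

$$E\Delta\Phi\le4\theta K_J-\frac{K_J}{2\delta}\sum_{j\ge J}(\bar a_j-\eta_j)\le-\theta K_J.$$

The left side of (11) is then at most zero.

Next consider a rotation of columns $k$ and $k+1$. Among the determinants in (7) it changes only one with index $k$, and $k$ occurs for at most one $j$. That determinant is an unchanged minor of order $k-1$ times a Schur complement in $[\tau,1+\tau]$. So $\Phi$ rises by at most $(K_j/m_j)\Lambda=\beta^2\Lambda$.

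Finally, each $\phi_j$ stays in an interval of length $(2m_j+\theta N)\Lambda\le N\Lambda/2$, and $\sum_{j=1}^tK_j\le2\beta N$. Thus $\Phi$ stays in an interval of length $\beta N^2\Lambda$. Summing (11) proves (10). Q.E.D.

For $\delta\le1/2$ we have $\Lambda=O(\log(1/\delta)+\log\log N)$. Sending all coefficients has ratio $N$, so the upper bound in (3) follows.

## 4 Showing the Receiver the Past Frames

Call a coder *informed* if $Q_n$ may depend on all of $x_1,\ldots,x_{n-1}$. Every blind coder can be simulated by an informed one.

**Theorem 4:** For $\delta\le1/256$, the best competitive ratio of an informed coder is $\Theta(\min\{N,\log(1/\delta)\})$.

**Proof:** *Upper bound.* Run the levels separately. For each $j=1,\ldots,t$ keep a matrix $T_{j-1}$ of rank at most $K_{j-1}$, with $\Pi_j=I-T_{j-1}$ and $D_j=\theta\delta I+\Pi_j$. Whenever $a_j>\delta$, update this pair, reading $T_{j-1}$ for $\Pi_{j-1}$ and $0$ for $T_{j-2}$. Let $Q$ span the ranges of $T_0,T_1,\ldots$ in turn.

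The first level that is not updated meets the threshold, and if there is none then $N\le K_t$ coefficients suffice. So

$$k_n\le\beta+2\sum_{j\text{ updated}}K_j.$$

The proof of (9) applies with no lower levels. If $r\le m_j$, we may take $\eta_j\le(\mu+\theta)\delta$, and the update lowers $\Phi$ by at least $\theta K_j$. Otherwise it raises $\Phi$ by at most $2\theta K_j$. Hence

$$k_n+\frac2\theta\Delta\Phi\le\beta+6\sum_{j:\,m_j<r}K_j\le13\beta^2r.$$

Conclude as in Theorem 3, now with $\tau=\theta\delta$.

*Lower bound.* Let $\rho=\sqrt\mu/16$, and let $m$ be largest with $\rho^{m-1}\ge16\sqrt\delta$. Then $m=\Theta(\log(1/\delta))$. Draw independent uniform unit vectors $w_1,\ldots,w_m$ and present

$$x_i=e_1+4\sqrt\delta\sum_{l\le i}\rho^{l-i}w_l,\qquad i=1,\ldots,m.$$

Each $x_i$ has norm in $[\frac12,\frac32]$. It lies within $8\rho\sqrt\delta=\frac12\sqrt{\mu\delta}$ of the span of $e_1$ and $\sum_{l\le m}\rho^lw_l$. The reference coder keeps $e_1$ first and pays at most $N+2m$ for the group.

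Let $P$ project onto the last $\lceil N/2\rceil$ columns of $Q_i$, which is independent of $w_i$. The variable $\|Pw_i\|^2\le1$ has mean at least $1/2$, so $\|Pw_i\|\ge1/2$ with probability at least $1/3$. By the symmetry $w_i\to-w_i$, we have $\|Px_i\|\ge2\sqrt\delta>\sqrt\delta\|x_i\|$ with probability at least $1/6$. Hence $Ek_i\ge N/12$. Repeating independent groups forces a ratio of at least $\min(m,N)/36$. Q.E.D.

## 5 The Cost of Blindness

We first limit what can be learned from a given number of coefficients. The bound is in the spirit of the limits on adaptive sensing in [13]. Its exponential form will let us account for information hidden in the message lengths.

Let $Z$ consist of finitely many independent standard Gaussian arrays $Z_\pi$. An observer follows a fixed schedule with two kinds of steps, making each choice from its earlier observations.

- In a *measurement*, it chooses $f$ with $\|f\|\le1$ and observes $\langle f,Z\rangle+b^{-1/2}\xi$, where $\xi$ is a fresh standard normal variable.
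- In the *disclosure* of $Z_\pi$, which occurs once, it names an array $\Gamma_\pi$ and is then shown $Z_\pi$.

Arrays carry the Frobenius norm.

**Theorem 5:** If there are $k$ measurements and $W=\sum_\pi(\langle\Gamma_\pi,Z_\pi\rangle-\frac12\|\Gamma_\pi\|^2)$, then $Ee^{W/3}\le(2\sqrt{1+b})^{k/3}$.

**Proof:** Given the observations so far, $Z$ is Gaussian with covariance at most $I$. So the $l$th measurement is conditionally normal, with a mean $\bar w_l$ and a variance $v_l\in[1/b,1+1/b]$ which are functions of those observations. The standardized prediction errors are independent standard normals. Their sum of squares $S$ satisfies $Ee^{S/4}=2^{k/2}$.

Define a second law under which $Z$ has the same distribution but the $l$th measurement is drawn from $\mathcal N(\bar w_l,v_l)$. Under this law each $Z_\pi$ is independent of everything observed before its disclosure, so $e^W$ has mean one. The density of the true law with respect to the second is at most $(1+b)^{k/2}e^{S/2}$. Hence $Ee^{W-S/2}\le(1+b)^{k/2}$. Hölder's inequality gives

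$$Ee^{W/3}\le(Ee^{W-S/2})^{1/3}(Ee^{S/4})^{2/3}\le(2\sqrt{1+b})^{k/3}.$$

Q.E.D.

**Theorem 6:** There are $\delta_0(\mu)>0$ and $N_0(\mu)$ such that, for $\delta\le\delta_0$ and $N\ge N_0$, every blind coder has competitive ratio $\Omega(\log\log N)$.

The signal will follow a product of random matrices of rapidly growing sizes. Each factor is approached through about $\log\log N$ successive refinements. The reference coder pays once for the factor, while a blind coder pays for a fixed share of the refinements.

**Proof:** Let $F=300\delta$. The integer $b\ge2$ is taken large, $\delta_0$ small and $N_0$ large, depending only on $\mu$. In particular $F\le1/64$.

*The schedule.* Put $q=\lfloor\sqrt{\log N}\rfloor$, and let $m$ be largest with $s:=1+b+\cdots+b^{m-1}\le q$. Put

$$B=s\lceil\log N\rceil^4,\qquad d_j=B^j,\qquad L_j=d_jd_{j-1},\qquad L=L_q.$$

For large $N$ we have $d_q\le N$, $m\ge8$ and $m=\Omega(\log\log N)$. All frames lie in $\mathbb R^{d_q}\subseteq\mathbb R^N$.

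For each $j=1,\ldots,q$, cut the times $1,\ldots,L$ into *$j$-epochs* of length $L_j$. Cut each of these into $m$ *$j$-periods*, the $i$th of length $\ell_{j,i}=b^{i-1}L_j/s$. For $j\ge2$, a $j$-period is a union of at least $B^2/s$ whole $(j-1)$-epochs. Let $i(j,n)$ be the index of the $j$-period containing $n$. Define

$$\epsilon_i=\frac{Fs}{qm}b^{1-i}\quad(1\le i\le m),\qquad\epsilon_0=1-\sum_{i=1}^m\epsilon_i,\qquad F_n=\sum_{j=1}^q\epsilon_{i(j,n)}.$$

For a uniformly random $n$, the indices $i(j,n)$ are independent and equal $i$ with probability $b^{i-1}/s$. So $F_n$ has mean $F$ and variance at most $\epsilon_1F\le F^2/m$. By Chebyshev's inequality, at least half of the times are *regular*, meaning $F/2\le F_n\le2F$.

*The frames.* For each $j$-epoch draw independent standard Gaussian $d_j\times d_{j-1}$ matrices $Z_0,\ldots,Z_m$. At time $n$, using the current $j$-epoch and $i=i(j,n)$, set

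$$M_j=\sum_{l=0}^m\sqrt{\epsilon_l/d_j}\,Z_l,\qquad H_j=\sum_{l<i}\sqrt{\epsilon_l/d_j}\,Z_l,\qquad Z^j=Z_i.$$

Let $y_j=H_{j-1}\cdots H_1$ and $A_j=H_q\cdots H_{j+1}$, with empty products equal to the identity. Let $C_j$ be $A_j$ followed by projection onto the orthogonal complement of the range of $A_{j-1}$. The $C_j$ have mutually orthogonal ranges. Define

$$c_n=H_q\cdots H_1,\qquad u_n=M_q\cdots M_1,\qquad\sigma_n=\sum_j\sqrt{\epsilon_{i(j,n)}/d_j}\;C_jZ^jy_j.$$

Define $\omega_n$ like $\sigma_n$, with $Z^j$ replaced by $b^{-1/2}\Xi_{j,n}$ for fresh standard Gaussian matrices $\Xi_{j,n}$. The candidate frame is

$$x_n=c_n+\sigma_n+\omega_n.$$

*Typical matrices.* Let $\mathcal G$ be the event that both of the following hold.

(a) In every $j$-period, the singular values of $H_j$ lie within a factor $1\pm1/(10q)$ of $(\sum_{l<i}\epsilon_l)^{1/2}$.

(b) For every $j$-period with $j\ge2$, made up of $R$ epochs of level $j-1$, and for every $i$, the $R$ matrices $H_{j-1}$ of index $i$ satisfy $\sum HH^T\preceq(1+1/q)(Rd_{j-2}/d_{j-1})I$.

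For $p\ge p'$, the singular values of a standard Gaussian $p\times p'$ matrix lie within $\sqrt{p'}+z$ of $\sqrt p$, except with probability $2e^{-z^2/2}$ [14, Theorem II.13]. Each condition above concerns a scaled Gaussian matrix with $p/p'\ge\log^4N$, obtained in (b) by placing the $R$ matrices side by side. Take $z=\sqrt p/(20q)$. There are at most $N^3$ conditions, so $\Pr(\mathcal G)\ge0.999$ for large $N$.

On $\mathcal G$, every $j$-period $\pi$ satisfies

$$Y_\pi:=\sum_{n\in\pi}y_jy_j^T\preceq(1+1/q)^{j-1}\frac{|\pi|}{d_{j-1}}I\preceq\frac{3|\pi|}{d_{j-1}}I.\tag{12}$$

For $j=1$ this is immediate. For $j\ge2$, write $Y_\pi=\sum H_{j-1}Y_{\pi'}H_{j-1}^T$, summed over the $(j-1)$-periods $\pi'\subset\pi$. Apply the induction hypothesis, then (b) for each index $i$, and use $R\sum_i\ell_{j-1,i}=|\pi|$.

*Typical frames.* Fix a regular $n$. Condition only on the current $H_1,\ldots,H_q$, assumed to satisfy (a). Over any subset of them, the squared largest singular values have product at most $e^{1/5}\le5/4$. The squared smallest ones have product at least $\frac45(1-2F_n)\ge3/4$. Since $C_j$ retains $d_j-d_{j-1}$ dimensions of the range of $A_j$,

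$$F/4\le E\|\sigma_n\|^2\le3F,\qquad E\|\omega_n\|^2\le3F/b.$$

Expand $u_n$ in the differences $M_j-H_j$. These are independent and centered, and $E\|(M_j-H_j)v\|^2\le2\epsilon_{i(j,n)}\|v\|^2$ for fixed $v$. Distinct terms of the expansion are orthogonal in mean square. The vector $u_n-c_n-\sigma_n$ has three parts:

- Terms with at least two differences have total mean square at most $\frac54(e^{4F}-1-4F)\le20F^2$.
- First-order terms from $Z_l$ with $l>i(j,n)$ have total mean square at most $5F/b$.
- Terms from replacing $A_j$ by $C_j$ have total mean square at most $3F/B\le3F/b$.

Thus $E\|x_n-u_n\|^2$ is at most an absolute constant times $F/b+F^2$. By Markov's inequality we can fix $b$ and $\delta_0$ so that each of the last three conditions in

$$\|\sigma_n\|^2\ge F/8,\qquad\|\sigma_n\|\le1/4,\qquad\|\omega_n\|^2\le\delta,\qquad\|x_n-u_n\|^2\le\mu\delta/4\tag{13}$$

has probability at least $0.99$. The first has probability at least $1/12$ by the Paley-Zygmund inequality, since $\sigma_n$ is a centered Gaussian vector.

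*Keep* the frame $x_n$ if $n$ is regular and both (13) and $\mathcal G$ hold. The signal is the sequence of kept frames. A regular time is kept with probability at least $1/20$, so at least $L/40$ frames are kept on average. Every kept frame has $\frac12\le\|x_n\|\le2$.

*The reference coder.* It arranges that its first $d_j$ columns span the range of $M_q\cdots M_{j+1}$, for each $j=0,\ldots,q$. Its first column is then parallel to $u_n$, and by (13) a kept frame needs one coefficient. When $j$ is the largest level at which a new epoch starts, the spaces with index at least $j$ are unchanged. So $d_{j-1}d_j=L_j$ rotations restore the arrangement. The total cost is at most

$$(q+1)L.\tag{14}$$

*The blind coder.* Condition on its random numbers. For each fixed $\kappa\in\{0,\ldots,N\}^L$, run the receiver on the first $\kappa_n$ coefficients of $x_n$, whatever the resulting error. Skip the times with $\kappa_n=0$, and extend the receiver arbitrarily to message sequences on which it is undefined. Put $z_n=\hat x_n-c_n$, with $z_n=0$ at skipped times.

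An observer as in Theorem 5 can simulate this run. Disclose each $Z_0$ at the start of its epoch, with $\Gamma=0$, and each other $Z_i$ at the end of its period. At time $n$ the observer knows $Q_n$, $c_n$ and all the $C_j$ and $y_j$. So $x_n-c_n$ is a known linear function of the array $(Z^j+b^{-1/2}\Xi_{j,n})_j$. The transmitted coefficients are determined by the inner products of this array with at most $\kappa_n$ known orthonormal vectors. Padding with $f=0$, the run uses $|\kappa|=\sum_n\kappa_n$ measurements.

At the end of a $j$-period $\pi$ of index $i$, let the observer name

$$\Gamma_\pi=\lambda\sqrt{\epsilon_i/d_j}\sum_{n\in\pi}C_j^Tz_ny_j^T,\qquad\lambda=\frac{qm}{30F}.$$

Write $W(\kappa)$ for the resulting value of $W$. Since $\sum_\kappa2^{-|\kappa|-L}\le1$, Theorem 5 gives

$$E\sum_\kappa2^{-|\kappa|-L}(2\sqrt{1+b})^{-|\kappa|/3}e^{W(\kappa)/3}\le1.$$

Let $\kappa^*$ be the sender's actual sequence of lengths, with zeros for frames not kept. Retaining only this term and applying Jensen's inequality,

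$$EW(\kappa^*)\le\log(16\sqrt{1+b})\,E|\kappa^*|+3L.\tag{15}$$

We now bound $W(\kappa^*)$ from below. Off $\mathcal G$ it is zero. By construction,

$$\sum_\pi\langle\Gamma_\pi,Z_\pi\rangle=\lambda\sum_nz_n^T\sigma_n.$$

On $\mathcal G$, use (12), the identity $\epsilon_i\ell_{j,i}/L_j=F/(qm)$, and the orthogonality of the ranges of the $C_j$. They give

$$\sum_\pi\|\Gamma_\pi\|^2\le\frac{3\lambda^2F}{qm}\sum_n\sum_j\|C_j^Tz_n\|^2\le\frac\lambda8\sum_n\|z_n\|^2.$$

For a kept frame, the error threshold and (13) imply

$$\|z_n-\sigma_n\|\le\|\hat x_n-x_n\|+\|\omega_n\|\le3\sqrt\delta\le\|\sigma_n\|/2.$$

Therefore

$$W(\kappa^*)\ge\lambda\Big(\frac12-\frac9{64}\Big)\sum_{n\text{ kept}}\|\sigma_n\|^2\ge\frac{qm}{720}\,\#\{n\text{ kept}\}.$$

With (15), this gives $E|\kappa^*|=\Omega(qmL)$.

Repeat the construction independently many times. The same bound holds for each repetition, conditionally on the earlier ones, so the constant $c_0$ becomes negligible. Comparison with (14) gives a ratio $\Omega(m)$. Q.E.D.

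Theorems 3, 4 and 6 together prove (3). For $N<N_0$ the term $\log\log N$ is bounded, and Theorem 4 supplies the lower bound.

## 6 Example

It was observed in [1] that, with quantized coefficients, the error of AKLT3 tends to stay near its threshold. A signal which holds the error at the threshold defeats that algorithm.

Without quantization, AKLT3 takes $Q_n$ to be the ordered eigenvectors of $\hat R_{n-1}$, sends exactly $r(Q_n,x_n;\delta)$ coefficients, and sets $\hat R_n=\gamma\hat R_{n-1}+\hat x_n\hat x_n^T$. Take any $0<\gamma<1$, and let $\hat R_0$ be diagonal with strictly decreasing positive entries. Let

$$x_n=\big(\sqrt{1-\delta}\,w_n,\ \sqrt\delta\big),$$

where the $w_n$ are independent and uniform on the unit vectors of $\mathbb R^{N-1}$ with $\|w-e_1\|^2\le\mu\delta$.

Suppose $e_N$ is the last basis vector. The squared error is exactly $\delta$ after $N-1$ coefficients, and almost surely larger after $N-2$. So $\hat x_n\perp e_N$, and $e_N$ remains last. By induction, AKLT3 sends $N-1$ coefficients for every frame.

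The single vector $(\sqrt{1-\delta}\,e_1,\sqrt\delta)$ meets the threshold $\mu\delta$ on all these frames. The competitive ratio of AKLT3 with this initialization is therefore at least $N-1$. By (10), the coder of Table 1 sends $O(1)$ coefficients per frame in long-run expectation.

## 7 Summary and Discussion

Given any fixed margin in the error threshold, a blind coder can match the best fixed transform within a constant factor on every signal, in expectation and up to a start-up term. Against a coder which also pays to change its basis, the optimal factor for small thresholds is (3). Comparison with Theorem 4 shows that the receiver's ignorance of the untransmitted coefficients accounts for the term $\log\log N$.

The constants are large, and the algorithm has not been tested numerically. We count real coefficients, so quantization is not covered. The upper bound uses a random choice at the sender, and we do not know whether a deterministic blind coder can attain (3).
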